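\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rep}{\mathscr{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Proj}[1]{\mathscr{P}^{cx}_{\preceq #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal stability for restoring the convex order]{Optimal stability for restoring the convex order via two-sided metric extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
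Using a two-sided version of metric extrapolation, we construct in every dimension a retraction of pairs of probability measures onto pairs in convex order which is $\sqrt5$-Lipschitz for $W_2$. It moves both measures. If the larger measure must be kept, the best dimension-free modulus of continuity is of order $\varepsilon\log\log(1/\varepsilon)$. If the smaller one must be kept, there is no dimension-free modulus.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Pd$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the quadratic Wasserstein distance $W_2$. A pair $(\mu,\nu)\in\Pd^2$ is in convex order, written $\mu\preceq\nu$, when $\int\varphi\,\mathrm d\mu\le\int\varphi\,\mathrm d\nu$ for all convex $\varphi:\R^d\to\R$. By Strassen's theorem \cite{Strassen}, this holds exactly when $\mu$ and $\nu$ are the marginals of a martingale. Sampling and discretization usually destroy the order. To restore it, Alfonsi, Corbetta and Jourdain \cite{ACJ} replace either $\mu$ by its backward projection or $\nu$ by a forward projection:
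\[
\Proj{\nu}(\mu)\coloneqq\argmin_{\rho\preceq\nu}W_2(\rho,\mu)\,,\qquad
\mathscr P^{cx}_{\mu\preceq}(\nu)\in\argmin_{\mu\preceq\rho}W_2(\rho,\nu)\,.
\]
The two minima have the same value \cite[Corollary 4.4]{ACJ}. We denote it by $\Delta(\mu,\nu)$ and call it the defect of the pair. It is a Lipschitz function of $(\mu,\nu)$ \cite{KKRW}.

For $d=1$, Jourdain, Margheriti and Pammer \cite{JMP} proved that both projections are Lipschitz in $(\mu,\nu)$, and they asked what happens in higher dimensions. For general $d$, Kim, Kim and Natale \cite{KKN} and Alfonsi and Jourdain \cite{AJ} showed that the backward projection is non-expansive in $\mu$ (see also \cite{DFN}) and locally $1/2$-H\"older in $\nu$. The forward projection is continuous when $\nu$ is absolutely continuous \cite{AJ}, and H\"older estimates under regularity assumptions on $\nu$ are given in \cite{KKN}.

The result of \cite{JMP} does not extend as it stands. For $d\ge2$ the forward projection need not be unique \cite{AJ}. For the backward one, let $\nu_y=\frac12(\delta_y+\delta_{-y})$ for $y\in\R^2$, and let $\mu=\nu_{(1,0)}$. Then $\Proj{\nu_y}(\mu)=\nu_u$, where $u$ is the point of the segment $[-y,y]$ closest to $(1,0)$. Moving $y$ from $(0,h)$ to $(h^2,h)$ moves $u$ by about $h$.

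In this work we ask whether the convex order can be restored in a Lipschitz way by some other map, at a comparable cost. We find the best dimension-free answer in each of the three possible cases: both measures may move, only $\mu$ may move, or only $\nu$ may move.

\subsection{Two-sided metric extrapolation}
Gallou\"et, Natale and Todeschi \cite{GNT1,GNT2} extend a geodesic from $\nu_0$ to $\nu_1$ up to a time $t>1$ by minimizing
\[
\beta\mapsto \frac{W_2^2(\beta,\nu_1)}{2(t-1)}-\frac{W_2^2(\beta,\nu_0)}{2t}\,.
\]
Up to dilations, this problem is equivalent to the backward projection, and the estimates of \cite{KKN} rest on that equivalence. We extend the geodesic to a negative time $-s<0$ as well, and look for the two endpoints together:
\begin{equation}\label{eq:extra}
\mathscr E^{s,t}(\nu_0,\nu_1)\coloneqq\argmin_{(\alpha,\beta)\in\Pd^2}\left\{\frac{W_2^2(\alpha,\nu_0)}{2s}+\frac{W_2^2(\beta,\nu_1)}{2(t-1)}-\frac{W_2^2(\alpha,\beta)}{2(s+t)}\right\}.
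\end{equation}
For every $s>0$ this operator is Lipschitz in both arguments (Proposition \ref{prop:extra}). Our retraction uses it to move $\nu$ slightly, and then projects $\mu$ backward.

\subsection{Main results}
For pairs $z=(\mu,\nu)$ and $\tilde z=(\tilde\mu,\tilde\nu)$, set
\[
\bW(z,\tilde z)^2\coloneqq W_2^2(\mu,\tilde\mu)+W_2^2(\nu,\tilde\nu)\,.
\]
A \emph{repair} in dimension $d$ is a map $\Rep:\Pd^2\to\Pd^2$ whose values are pairs in convex order and which fixes every such pair. It is \emph{backward} if it never changes $\nu$, and \emph{forward} if it never changes $\mu$. It is \emph{$M$-accurate} if $\bW(\Rep z,z)\le M\Delta(z)$ for all $z$. The projections give $1$-accurate repairs. An $L$-Lipschitz repair is $(1+L)$-accurate, because $z$ is at distance $\Delta(z)$ from an ordered pair. We measure stability by
\[
\omega_\Rep(\varepsilon,\delta)\coloneqq\sup\big\{\bW(\Rep z,\Rep\tilde z)\;:\;\bW(z,\tilde z)\le\varepsilon,\ \Delta(z)\le\delta,\ \Delta(\tilde z)\le\delta\big\}\,.
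\]
Throughout, $\ell(x)\coloneqq\log\log(e^e+x)$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\begin{theorem}\label{th:main}
Let $M\ge2$ and $0<\varepsilon\le\delta$. With the infimum taken over the $M$-accurate repairs in dimension $d$ of the indicated kind,
\[
\sup_{d\ge1}\ \inf_{\Rep}\ \omega_\Rep(\varepsilon,\delta)\asymp
\begin{cases}
\varepsilon&\text{for arbitrary repairs,}\\
\varepsilon\,\ell(\delta/\varepsilon)&\text{for backward repairs,}\\
\delta&\text{for forward repairs.}
\end{cases}
\]
In each case and each dimension, a single $2$-accurate repair satisfies the upper bound for all $\varepsilon$ and $\delta$.
\end{theorem}

The first upper bound comes from an explicit repair which is $\sqrt5$-Lipschitz, with no assumption on the measures (Theorem \ref{th:lip}). To our knowledge, no Lipschitz repair was known in any dimension $d\ge2$. The second upper bound (Theorem \ref{th:upper}) replaces the modulus $\sqrt{\varepsilon\delta}$ known for the backward projection \cite{AJ,KKN} by an almost linear one. In both constructions the new smaller measure can be kept within any prescribed fraction of $\Delta(\mu,\nu)$ of the backward projection, at the price of a larger constant.

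The lower bounds for backward and forward repairs are Theorems \ref{th:lowerb} and \ref{th:lowerf}. They show that a dimension-free Lipschitz repair has to move both measures. The two remaining bounds in Theorem \ref{th:main} are immediate. The pairs $(\delta_x,\delta_x)$ give $\omega_\Rep\ge\varepsilon$ for every repair, and any choice of forward projections gives $\omega_\Rep\le\varepsilon+2\delta$.

Our lower bounds use dimensions that grow with $\delta/\varepsilon$. We do not know whether a Lipschitz backward or forward repair exists in a fixed dimension $d\ge2$, with a constant depending on $d$.

\section{A Lipschitz repair from metric extrapolation}

In this section we lift problem \eqref{eq:extra} to a Hilbert space and deduce the first case of Theorem \ref{th:main}. Such a lifting is used for the backward projection in \cite{AJ,KKN}. Problem \eqref{eq:extra} is a Lasry--Lions regularization \cite{LL} of $W_2^2$ in both of its variables. The regularization in one variable was studied by Bertucci and Lions \cite{BL}.

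Let $H=L^2((0,1);\R^d)$. A coupling $\gamma$ of two copies of the Lebesgue measure on $(0,1)$, with disintegration $(\gamma_a)$, defines the Markov operator $(PY)(a)=\int Y(b)\,\mathrm d\gamma_a(b)$. These operators form a convex set $\D$ of contractions of $H$, which is stable under adjoints and compact for the weak operator topology. Strassen's theorem and the gluing lemma give
\begin{gather*}
\law U\preceq\law Y\iff U\in\D Y\,,\\
h(V,Y)\coloneqq\max_{P\in\D}\ip{V}{PY}=\tfrac12\big(|V|^2+|Y|^2-W_2^2(\law V,\law Y)\big)\,.
\end{gather*}
Let $X,Z\in H$ have laws $\mu,\nu$. We use two further facts. First, the infimum of $|V-X|$ over all $V$ with a given law $\eta$ is $W_2(\eta,\mu)$ \cite[Lemma 2.1]{BL}. Second, the optimal coupling of $\mu$ and $\Proj\nu(\mu)$ is induced by a map \cite{ACJ,GJ}. Hence the projection $X_*$ of $X$ onto $\D Z$ is a function of $X$, it has law $\Proj\nu(\mu)$, and $|X-X_*|=\Delta(\mu,\nu)$ \cite[Lemma 1]{KKN}.

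The next lemma holds for any convex, weakly compact set $\D$ of contractions of a real Hilbert space, with $h(V,Y)=\max_{P\in\D}\ip V{PY}$. Its proof follows Minty's parametrization of monotone graphs \cite{Minty}. Given two sets of data, we write $[X]=X-\tilde X$, and similarly for the other variables.

\begin{lemma}\label{lem:hilbert}
Let $\theta\in(0,1)$. For all $X,Z$, the functional
\[
J(V,Y)\coloneqq h(V,Y)+\frac12|V-X|^2+\frac1{2\theta}|Y-Z|^2
\]
is strongly convex. Its minimizer is characterized by the existence of $P\in\D$ such that
\begin{equation}\label{eq:system}
X=V+PY\,,\qquad Z=Y+\theta P^*V\,,\qquad \ip V{PY}=h(V,Y)\,.
\end{equation}
The vector $U\coloneqq X-V$ is the projection of $X$ onto $\D Y$, and
\begin{align}
(1-\sqrt\theta)^2\big(|[V]|^2+\theta^{-1}|[Y]|^2\big)&\le|[X]|^2+\theta^{-1}|[Z]|^2\,,\label{eq:lipV}\\
|[U]|^2+(\theta^{-1}-4)|[Y]|^2&\le|[X]|^2+\theta^{-1}|[Z]|^2\,.\label{eq:lipU}
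\end{align}
Let $X_*$ be the projection of $X$ onto $\D Z$ and let $\Delta=|X-X_*|$. If $\theta\le1/5$, then
\begin{equation}\label{eq:acc}
|U-X|\le\frac{\Delta}{1-\theta}\,,\qquad \dist(U,\D Z)\le|Y-Z|\le\frac{\theta\Delta}{1-\theta}\,,\qquad|U-X_*|\le3\sqrt\theta\,\Delta\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $J_P$ be the functional with $\ip V{PY}$ in place of $h(V,Y)$. Since
\begin{equation}\label{eq:young}
2|V||Y|\le\sqrt\theta\,\big(|V|^2+\theta^{-1}|Y|^2\big)\,,
\end{equation}
the $J_P$ are strongly convex uniformly in $P$, and so is $J=\max_PJ_P$. The map $P\mapsto J_P(V,Y)$ is affine and continuous on the compact convex set $\D$. By the minimax theorem, $\min J_P=\min J$ for some $P\in\D$. The minimizer of $J$ then minimizes $J_P$, and $J=J_P$ at that point. These are the conditions \eqref{eq:system}. Conversely, \eqref{eq:system} gives $J(V,Y)=\min J_P\le\min J$. The last condition in \eqref{eq:system} says that $X-U$ is normal to $\D Y$ at $U=PY$, so $U$ is the projection of $X$.

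Set $S=P^*V$. For two solutions, expanding the products gives
\begin{align*}
\ip{[U]}{[V]}+\ip{[S]}{[Y]}&=\ip{[V]}{(P+\tilde P)[Y]}+\ip V{(P-\tilde P)Y}+\ip{\tilde V}{(\tilde P-P)\tilde Y}\\
&\ge-2|[V]|\,|[Y]|\,,
\end{align*}
because the last two terms on the first line are nonnegative. As $[X]=[V]+[U]$ and $[Z]=[Y]+\theta[S]$, we obtain
\begin{align*}
\ip{[X]}{[V]}+\theta^{-1}\ip{[Z]}{[Y]}&\ge|[V]|^2+\theta^{-1}|[Y]|^2-2|[V]|\,|[Y]|\,,\\
|[X]|^2+\theta^{-1}|[Z]|^2&\ge|[U]|^2+|[V]|^2+\theta^{-1}|[Y]|^2-4|[V]|\,|[Y]|\,.
\end{align*}
The first line gives \eqref{eq:lipV}, by \eqref{eq:young} and the Cauchy--Schwarz inequality. The second gives \eqref{eq:lipU}, since $4ab\le a^2+4b^2$.

Write $X_*=P_*Z$ with $P_*\in\D$. Then
\[
|V|^2=\ip V{X-PY}\le\ip V{X-P_*Y}=\ip V{X-X_*}+\theta\ip V{P_*S}\le\Delta|V|+\theta|V|^2\,.
\]
Together with $|U-PZ|\le|Y-Z|\le\theta|V|$, this proves the first two parts of \eqref{eq:acc}. Finally, $X-PZ=(I-\theta PP^*)V$ has norm at most $|V|$. Since $X_*$ is the projection of $X$ onto a convex set containing $PZ$,
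\[
|PZ-X_*|^2\le|V|^2-\Delta^2\le\frac{2\theta\Delta^2}{(1-\theta)^2}\,.
\]
Hence $|U-X_*|\le(\theta+\sqrt{2\theta})\Delta/(1-\theta)\le3\sqrt\theta\,\Delta$.
\end{proof}

\begin{proposition}\label{prop:extra}
Let $s>0$ and $t>1$. Problem \eqref{eq:extra} has a unique solution, and $\mathscr E^{s,t}$ is Lipschitz for $\bW$ with a constant depending only on $s$ and $t$. If a constant-speed minimizing geodesic $\gamma:[-s,t]\to\Pd$ satisfies $\gamma(0)=\nu_0$ and $\gamma(1)=\nu_1$, then $\mathscr E^{s,t}(\nu_0,\nu_1)=(\gamma(-s),\gamma(t))$.
\end{proposition}

\begin{proof}
Take any $X_0,X_1\in H$ with laws $\nu_0,\nu_1$. The functional in \eqref{eq:extra} is the infimum, over $A,B\in H$ with laws $\alpha,\beta$, of
\begin{equation}\label{eq:lifted}
\frac{|A-X_0|^2}{2s}+\frac{|B-X_1|^2}{2(t-1)}+\frac{2h(B,A)-|A|^2-|B|^2}{2(s+t)}\,.
\end{equation}
Put $k=\frac{(s+t)(t-1)}{(s+1)t}$ and substitute
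\begin{equation}\label{eq:subst}
A=\frac{s+t}{t}\,Y\,,\quad B=kV\,,\quad Z=X_0\,,\quad X=\frac t{t-1}X_1\,,\quad\theta=\frac{s(t-1)}{(s+1)t}\,.
\end{equation}
Then \eqref{eq:lifted} equals $(k/t)J(V,Y)$ plus a constant. Every minimizing sequence of $J$ converges to its minimizer. So \eqref{eq:extra} has exactly one solution, namely the laws of the corresponding $A$ and $B$. To get the Lipschitz bound, choose $(X_0,\tilde X_0)$ and $(X_1,\tilde X_1)$ to be optimal couplings and apply \eqref{eq:lipV}.

By the triangle and Cauchy--Schwarz inequalities,
\[
\frac{W_2^2(\alpha,\beta)}{s+t}\le\frac{W_2^2(\alpha,\nu_0)}s+W_2^2(\nu_0,\nu_1)+\frac{W_2^2(\nu_1,\beta)}{t-1}\,.
\]
Equality holds for $(\alpha,\beta)=(\gamma(-s),\gamma(t))$, which proves the last claim.
\end{proof}

We now define the repair. Let $D^\lambda(x)=\lambda x$, fix $\theta\in(0,1/5]$ and set $s=2\theta/(1-2\theta)$. Given $(\mu,\nu)$, let $\alpha$ be the first component of $\mathscr E^{s,2}(\nu,D^{1/2}_\#\mu)$, and put
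\[
\sigma\coloneqq D^{2/(s+2)}_\#\alpha\,,\qquad\rho\coloneqq\Proj\sigma(\mu)\,,\qquad\Rep_\theta(\mu,\nu)\coloneqq(\rho,\sigma)\,.
\]

\begin{theorem}\label{th:lip}
Let $d\ge1$ and $\theta\in(0,1/5]$. If $(\rho,\sigma)=\Rep_\theta(\mu,\nu)$ and $(\tilde\rho,\tilde\sigma)=\Rep_\theta(\tilde\mu,\tilde\nu)$, then
\[
W_2^2(\rho,\tilde\rho)+(\theta^{-1}-4)\,W_2^2(\sigma,\tilde\sigma)\le W_2^2(\mu,\tilde\mu)+\theta^{-1}W_2^2(\nu,\tilde\nu)\,.
\]
Moreover, with $\Delta=\Delta(\mu,\nu)$,
\[
W_2(\rho,\mu)\le\frac{\Delta}{1-\theta}\,,\qquad W_2(\sigma,\nu)\le\frac{\theta\Delta}{1-\theta}\,,\qquad W_2\big(\rho,\Proj\nu(\mu)\big)\le3\sqrt\theta\,\Delta\,.
\]
In particular, $\Rep_{1/5}$ is a $\sqrt5$-Lipschitz and $2$-accurate repair.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hilbert} to any $X,Z$ with laws $\mu,\nu$. By \eqref{eq:subst} with $t=2$, the law of $Y$ is $\sigma$. Since $U$ is the projection of $X$ onto $\D Y$, its law is $\rho$. The first estimate is \eqref{eq:lipU} for optimal couplings $(X,\tilde X)$ and $(Z,\tilde Z)$. The others follow from \eqref{eq:acc}.
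\end{proof}

\begin{remark}
Letting $\theta\to0$ with $\nu=\tilde\nu$ recovers the non-expansiveness of the backward projection. Optimizing in $\theta$ recovers its $1/2$-H\"older continuity in $\nu$, up to a constant.
\end{remark}

\begin{remark}\label{rem:discrete}
Let $H_n\subset H$ be the space of functions that are constant on each of $n$ equal subintervals, and let $\D_n$ be the set of $n\times n$ doubly stochastic matrices, acting on $H_n$. Averaging over the subintervals shows that $\D Z\cap H_n=\D_nZ$ for $Z\in H_n$, and that $\D$ and $\D_n$ define the same function $h$ on $H_n$. So a solution of \eqref{eq:system} in $H_n$ is also a solution in $H$. Thus $\Rep_\theta$ sends empirical measures on $n$ points to empirical measures on $n$ points, and it is computed by one finite-dimensional strongly convex program.
\end{remark}

\section{Almost Lipschitz backward repairs}

In this section we remove the displacement of $\nu$ from Theorem \ref{th:lip}. The main step divides the remaining defect by a factor of order $\sqrt K$, at a cost of only $\ell(K)$ in the Lipschitz constant. We begin with a form of the logarithmic bound for the triangular truncation of matrices \cite{KP}.

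\begin{lemma}\label{lem:schur}
Let $A\ge I$ be a self-adjoint operator on a finite-dimensional Hilbert space, let $T$ be any operator, and put $S=A^{-1/2}(AT+TA)A^{-1/2}$. For $K\ge1$ and $A_K=\min(A,K)$,
\[
\|A_K^{1/2}A^{-1}TA^{1/2}\|\le C\ell(K)\|S\|\,.
\]
\end{lemma}

\begin{proof}
We may complexify and diagonalize $A$. Write $a$ and $b$ for the eigenvalues attached to a row and to a column. Then $A^{-1/2}TA^{1/2}$ is obtained from $S$ by multiplying its entries by $b/(a+b)$. Entrywise multiplication by $f_1(a)f_2(b)$ increases the operator norm by a factor of at most $\sup|f_1|\sup|f_2|$. We claim that
\begin{equation}\label{eq:trunc}
\|\mathbf 1_{A\le K}\,A^{-1/2}TA^{1/2}\|\le C\ell(K)\|S\|\,.
\end{equation}
Consider only rows with $1\le a\le K$. On the columns with $b\ge2K$, the series $b/(a+b)=\sum_{n\ge0}(-a/b)^n$ gives a factor of at most $2$. On the columns with $b<2K$, write
\[
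\frac b{a+b}=\frac b{4Ka+b}+g(\log b-\log a)\,,\qquad g(x)=f(x)-f(x-\lambda)\,,
\]
where $f(x)=1/(1+e^{-x})$ and $\lambda=\log4K$. Expanding the first term in powers of $b/(4Ka)$ gives a factor of at most $1$. For the second term, $g=f'*\mathbf 1_{[0,\lambda]}$ and $f'$ is a Schwartz function, so
\[
\int|\hat g(\xi)|\,\mathrm d\xi\le C\int\frac{\min(\lambda,1/|\xi|)}{1+|\xi|}\,\mathrm d\xi\le C\ell(K)\,.
\]
As $g(\log b-\log a)=(2\pi)^{-1}\int\hat g(\xi)\,a^{-\mathrm i\xi}b^{\mathrm i\xi}\,\mathrm d\xi$, this proves \eqref{eq:trunc}.

On the rows with $2^{n-1}K<a\le2^nK$, the operator $A_K^{1/2}A^{-1/2}$ is at most $2^{-(n-1)/2}$. Apply \eqref{eq:trunc} with $2^nK$ to these rows, and use $\sum_{n\ge0}2^{-n/2}\ell(2^nK)\le C\ell(K)$.
\end{proof}

The next proof starts as in Ball's extension theorem \cite{Ball}: duality reduces the problem to a reversible Markov chain, and one averages with its Green operator. Here we average the operators $P_i$ instead of the points $P_iZ_i$, which preserves the constraints.

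\begin{lemma}\label{lem:step}
Let $\D$ be a compact convex set of contractions of a Euclidean space $E$. Let $(X_i,Z_i)_{i\in\mathcal I}$ be a finite family in $E^2$, and let $r_i=\dist(X_i,\D Z_i)$. For every $K\ge1$ there are $\xi_i\in E$ such that, for all $i,j$,
\begin{align*}
|\xi_i-\xi_j|^2&\le3|X_i-X_j|^2+C\ell(K)^2|Z_i-Z_j|^2\,,\\
|\xi_i|^2+K\dist(X_i+\xi_i,\D Z_i)^2&\le3r_i^2\,.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Write these inequalities as $g_\alpha(\xi)\le0$. Each $g_\alpha$ is convex, continuous and bounded below, and $\max_\alpha g_\alpha$ is coercive. If there were no solution, the minimum of $\max_\alpha g_\alpha$ would be positive. By separation, some convex combination of the $g_\alpha$ would then have a positive infimum. Since the $g_\alpha$ are bounded below, its weights could be taken strictly positive.

It therefore suffices to treat one weighted sum. Fix $\pi_i>0$ and $c_{ij}=c_{ji}>0$. On $E^{\mathcal I}$, set
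\[
(\phi,u)=\sum_i\pi_i\ip{\phi_i}{u_i}\,,\qquad \mathcal E(u)=\sum_{\{i,j\}}c_{ij}|u_i-u_j|^2\,,
\]
and let $\|\cdot\|$ be the norm of $(\cdot,\cdot)$. We must find $\xi$ with
\begin{equation}\label{eq:goal}
\mathcal E(\xi)+\|\xi\|^2+K\sum_i\pi_i\dist(X_i+\xi_i,\D Z_i)^2\le3\sum_i\pi_ir_i^2+3\mathcal E(X)+C\ell(K)^2\mathcal E(Z)\,.
\end{equation}

\emph{Step 2: averaging the operators.} Let $(Lu)_i=\pi_i^{-1}\sum_jc_{ij}(u_i-u_j)$ and $A=I+L$. Then $L$ is self-adjoint and $(u,Lu)=\mathcal E(u)$. Choose $P_i\in\D$ with $|X_i-P_iZ_i|=r_i$, and define operators $T_i$ on $E$ by
\begin{equation}\label{eq:green}
T_i+\pi_i^{-1}\sum_jc_{ij}(T_i-T_j)=P_i\,.
\end{equation}
By the maximum principle, the scalar matrix $(I+L)^{-1}$ is stochastic. Hence $T_i\in\D$. We write $T$ and $P$ for the block-diagonal contractions of $E^{\mathcal I}$ with blocks $T_i$ and $P_i$.

For each pair $\{i,j\}$ we have the algebraic identity
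\begin{multline*}
\ip{\phi_i-\phi_j}{T_iu_i-T_ju_j}+\ip{T_i^*\phi_i-T_j^*\phi_j}{u_i-u_j}\\
=\ip{\phi_i-\phi_j}{(T_i+T_j)(u_i-u_j)}+\ip{\phi_i}{(T_i-T_j)u_i}+\ip{\phi_j}{(T_j-T_i)u_j}\,.
\end{multline*}
Multiply it by $c_{ij}$, sum over the pairs and use \eqref{eq:green}. This gives
\begin{equation}\label{eq:anti}
LT+TL=G+P-T\,,\qquad|(\phi,Gu)|\le2\,\mathcal E(\phi)^{1/2}\mathcal E(u)^{1/2}\,,
\end{equation}
where $G$ collects the terms containing $T_i+T_j$. In particular $AT+TA=G+P+T$, so the operator $S$ of Lemma \ref{lem:schur} has norm at most $2$.

\emph{Step 3: spectral truncation.} Let $v=TZ-X$. By \eqref{eq:anti},
\[
Av=(PZ-X)-LX+GZ-TLZ\,.
\]
We have $\|A^{-1/2}Lu\|\le\mathcal E(u)^{1/2}$ and $\|A^{-1/2}Gu\|\le2\mathcal E(u)^{1/2}$. Apply $A_K^{1/2}A^{-1}$ to the last display, and use Lemma \ref{lem:schur} on $TLZ=TA^{1/2}(A^{-1/2}LZ)$. We get
\[
\|A_K^{1/2}v\|\le\Big(\sum_i\pi_ir_i^2\Big)^{1/2}+\mathcal E(X)^{1/2}+C\ell(K)\,\mathcal E(Z)^{1/2}\,.
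\]
Take $\xi=\mathbf 1_{A\le K}\,v$. Since $X_i+v_i=T_iZ_i\in\D Z_i$, the left-hand side of \eqref{eq:goal} is at most $(\xi,A\xi)+K\|v-\xi\|^2=\|A_K^{1/2}v\|^2$. This proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:upper}
Let $d\ge1$ and $\theta\in(0,1/5]$. There is a map $F:\Pd^2\to\Pd$ such that, for all $z=(\mu,\nu)$,
\begin{equation}\label{eq:Facc}
F(z)\preceq\nu\,,\quad W_2(F(z),\mu)\le\frac{1+2\theta}{1-\theta}\Delta(z)\,,\quad W_2\big(F(z),\Proj\nu(\mu)\big)\le5\sqrt\theta\,\Delta(z)\,,
\end{equation}
and such that the backward repair $\Rep z=(F(z),\nu)$ satisfies
\[
\omega_\Rep(\varepsilon,\delta)\le C\theta^{-1/2}\,\varepsilon\,\ell(\delta/\varepsilon)\qquad\text{for all }\varepsilon,\delta>0\,.
\]
\end{theorem}

\begin{proof}
Let $\eta_k=\exp(-e^{4^k})$. We construct $F$ satisfying \eqref{eq:Facc} and, for every $k\ge1$,
\begin{equation}\label{eq:Fk}
W_2(F(z),F(\tilde z))\le C\theta^{-1/2}4^k\,\bW(z,\tilde z)+\eta_k\big(\Delta(z)+\Delta(\tilde z)\big)\,.
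\end{equation}
This is enough, because the smallest $k\ge1$ with $\eta_k\delta\le\varepsilon$ satisfies $4^k\le4\ell(\delta/\varepsilon)$.

\emph{Step 1: finite families of vectors.} Let $(X_i,Z_i)$ be a finite family in $H_n^2$, with the notation of Remark \ref{rem:discrete}. Put $\Delta_i=\dist(X_i,\D_nZ_i)$ and $\varepsilon_{ij}^2=|X_i-X_j|^2+|Z_i-Z_j|^2$. Let $X_i^0$ be the vector $U$ that Lemma \ref{lem:hilbert} associates with $(X_i,Z_i)$. For $k\ge1$, let $X^k=X^{k-1}+\xi$, where $\xi$ is given by Lemma \ref{lem:step} for $(X^{k-1},Z)$ and $K=3\eta_k^{-2}$. With $r_i^k=\dist(X_i^k,\D_nZ_i)$, we have
\[
r_i^0\le\frac{\theta\Delta_i}{1-\theta}\,,\qquad r_i^k\le\eta_kr_i^{k-1}\,,\qquad|X_i^k-X_i^{k-1}|\le\sqrt3\,r_i^{k-1}\,.
\]
So $X_i^k$ converges to some $F_i\in\D_nZ_i$, and $|F_i-X_i^k|\le2r_i^k$ for all $k\ge0$. Moreover $|X_i^k-X_j^k|\le L_k\varepsilon_{ij}$, where $L_0=\theta^{-1/2}$ and $L_k=3L_{k-1}+C4^k$. Thus $L_k\le C\theta^{-1/2}4^k$, and
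\[
|F_i-F_j|\le C\theta^{-1/2}4^k\varepsilon_{ij}+\eta_k(\Delta_i+\Delta_j)\qquad(k\ge1)\,.
\]
By \eqref{eq:acc}, we also have $|F_i-X_i|\le\frac{1+2\theta}{1-\theta}\Delta_i$ and $|F_i-(X_i)_*|\le5\sqrt\theta\,\Delta_i$.

\emph{Step 2: finite families of measures.} Consider finitely many pairs of empirical measures on $n$ points. Apply Step 1 to the set of all their labelings $(X,Z)\in H_n^2$. Then replace $F(X,Z)$ by the average of $g^{-1}F(gX,g'Z)$ over all permutations $g,g'$ of the $n$ labels. The constraint $F\in\D_nZ$ and the three final estimates of Step 1 are convex and invariant under relabeling, so they still hold. The law of $F(X,Z)$ now depends only on the laws of $X$ and $Z$. The distance $W_2$ between empirical measures on $n$ points is attained by a relabeling. Hence \eqref{eq:Facc} and \eqref{eq:Fk} hold on the given family.

\emph{Step 3: all measures.} Take a dense sequence of pairs of finitely supported measures with rational weights. Step 2 applies to each initial segment of this sequence. The sets $\{\rho:\rho\preceq\nu\}$ are compact for $W_2$, since they are closed and have uniformly integrable second moments. A diagonal extraction therefore defines $F$ on the whole sequence. By \eqref{eq:Fk}, $F$ is uniformly continuous on bounded sets, so it extends to $\Pd^2$. The convex order is closed, and $\Delta$ and the backward projection are continuous \cite{AJ,KKN}. So \eqref{eq:Facc} and \eqref{eq:Fk} pass to the limit.
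\end{proof}

\section{Lower bounds for backward and forward repairs}

In this section we prove the two remaining lower bounds of Theorem \ref{th:main}. Conjugation by a dilation preserves $M$-accuracy and the kind of a repair, so we may rescale $\varepsilon$ and $\delta$ by a common factor.

\subsection{Backward repairs}
We first build a set of contractions for which the loss in Lemma \ref{lem:step} really occurs, and then we realize it by martingale couplings. The graph below is the $\mathbb Z/2$-homology cover of a graph of large girth. Such covers were used in \cite{AGS} to construct spaces that embed coarsely in Hilbert space but fail property A.

\begin{lemma}\label{lem:graph}
There is $m_0$ such that the following holds for all integers $m\ge m_0$ and all $B>0$. There exist a finite graph with vertex set $\mathcal I$, a Euclidean space $E$, and contractions $P_i$ of $E$ and vectors $X_i,Z_i\in E$ indexed by $i\in\mathcal I$, with these properties:
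\begin{enumerate}
\item $|X_i-P_iZ_i|\le2^{m+1}$ for all $i$. If $i,i'$ are adjacent, then $|X_i-X_{i'}|^2\le2$ and $|Z_i-Z_{i'}|^2\le2m+2$.
\item If $U_i\in\conv\{P_jZ_i:j\in\mathcal I\}$ and $|U_i-X_i|\le B$ for all $i$, then $|U_i-U_{i'}|\ge\frac1{11}\sqrt m\log m$ for some adjacent $i,i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the graph.} Let $r$ be an even integer, large in terms of $m$ and $B$. Take a finite $3$-regular graph of girth greater than $2r$ \cite{ES}, and fix a base vertex. To each walk from the base vertex, associate the set of edges it uses an odd number of times. Let $\mathcal I$ be the collection of these sets. A set $i\in\mathcal I$ determines the endpoint $v(i)$ of the walk, through the parity of its degrees. Join $i$ to $i\triangle\{e\}$ for each of the three edges $e$ at $v(i)$. This makes $\mathcal I$ a finite $3$-regular graph.

If $0<|i\triangle j|\le r$, then $i\triangle j$ contains no cycle, and only $v(i)$ and $v(j)$ can have odd degree in it. So it is a path from $v(j)$ to $v(i)$. It follows that $\mathcal I_j\coloneqq\{i:|i\triangle j|\le r\}$ is the ball of radius $r$ in a $3$-regular tree rooted at $j$, and that $|i\triangle i'|$ is the tree distance on it.

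Set $a_0=1/r$, $a_k=4^{-k}$ for $1\le k\le m$, and $\kappa_k=\sqrt{1-a_k}$. In mutually orthogonal Euclidean spaces $E_0,\dots,E_m$, choose unit vectors $\Phi_k(i)\in E_k$ with
\[
\ip{\Phi_k(i)}{\Phi_k(j)}=\kappa_k^{|i\triangle j|}\,.
\]
For instance, take the tensor product over all edges $e$ of the vectors
\[
\Big(\sqrt{(1+\kappa_k)/2},\ \pm\sqrt{(1-\kappa_k)/2}\Big)\in\R^2\,,
\]
where the sign records whether $e\in i$. Let $E=E_0\oplus\dots\oplus E_m$, and put
\[
X_i=\frac{\Phi_0(i)}{\sqrt{a_0}}\,,\qquad y_i=\sum_{k=1}^m\frac{\Phi_k(i)}{\sqrt{a_k}}\,,\qquad Z_i=X_i+y_i\,,\qquad w_i=\sum_{k=1}^m\sqrt{a_k}\,\Phi_k(i)\,.
\]
Then $|y_i|\le2^{m+1}$ and $|w_i|\le1$. For adjacent vertices, $|\Phi_k(i)-\Phi_k(i')|^2=2(1-\kappa_k)\le2a_k$. This gives the two bounds on increments in (1).

\emph{Step 2: the contractions.} Fix $j$, and let $i^-$ denote the parent of $i\in\mathcal I_j\setminus\{j\}$. For $1\le k\le m$, put
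\[
e^k_j=\Phi_k(j)\,,\qquad e_i^k=a_k^{-1/2}\big(\Phi_k(i)-\kappa_k\Phi_k(i^-)\big)\,.
\]
These are unit vectors. For $i\ne j$, the vector $e_i^k$ is orthogonal to $\Phi_k(i')$ whenever $i'\in\mathcal I_j$ lies outside the subtree rooted at $i$. Hence the $e_i^k$ are orthonormal. If $j=i_0,i_1,\dots,i_n=i$ is the path from $j$ to $i$, then
\begin{equation}\label{eq:innov}
\Phi_k(i)=\kappa_k^ne_j^k+\sqrt{a_k}\sum_{q=1}^n\kappa_k^{n-q}e^k_{i_q}\,.
\end{equation}
Define $m\times m$ matrices by
\[
\mathsf H_{kl}=\frac1{\pi(l-k)}\ \ (k\ne l)\,,\qquad \mathsf H_{kk}=0\,,\qquad\Sigma_{kl}=\frac{\sqrt{a_ka_l}}{1-\kappa_k\kappa_l}\,.
\]
Hilbert's inequality gives $\|\mathsf H\|\le1$. The matrix $\Sigma$ is the Gram matrix of the unit vectors $(\sqrt{a_k}\,\kappa_k^n)_{n\ge0}$. By Schur's inequality, the matrix $(\mathsf H_{kl}\Sigma_{kl})$ therefore has norm at most $1$ too. So the formulas
\[
Q_je_i^l=\sum_k\mathsf H_{kl}e_i^k\quad(i\ne j)\,,\qquad Q_je_j^l=\sum_k\mathsf H_{kl}\Sigma_{kl}e_j^k\,,
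\]
with $Q_j=0$ on the orthogonal complement of these vectors, define a contraction of $E_1\oplus\dots\oplus E_m$. Let $P_j$ act as $Q_j$ on this space, and as the orthogonal projection onto $\R\Phi_0(j)$ on $E_0$. Then $|X_i-P_iZ_i|=|Q_iy_i|\le2^{m+1}$, which completes (1).

For $i\in\mathcal I_j$, formula \eqref{eq:innov} gives
\[
\ip{\Phi_k(i)}{Q_j\Phi_l(i)}=\mathsf H_{kl}\Big((\kappa_k\kappa_l)^n\Sigma_{kl}+\sqrt{a_ka_l}\sum_{q=0}^{n-1}(\kappa_k\kappa_l)^q\Big)=\mathsf H_{kl}\Sigma_{kl}\,.
\]
For $k<l$ we have $1-\kappa_k\kappa_l\le a_k$ and $a_k-a_l\ge3a_k/4$. So whenever $|i\triangle j|\le r$,
\begin{equation}\label{eq:Theta}
\ip{w_i}{Q_jy_i}=\Theta\coloneqq\sum_{k<l}\frac{a_k-a_l}{\pi(l-k)(1-\kappa_k\kappa_l)}\ge\frac3{4\pi}\sum_{k<l}\frac1{l-k}\ge\frac3{4\pi}\,m(\log m-1)\,.
\end{equation}

\emph{Step 3: every admissible $U$ correlates with $w$.} Let $U_i=\sum_j\lambda_j^iP_jZ_i$ be as in (2), and let $u_i=\sum_j\lambda_j^iQ_jy_i$ be its component orthogonal to $E_0$. Then $|u_i|\le B$, and
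\[
B\ge\ip{\Phi_0(i)}{X_i-U_i}=\sqrt r\sum_j\lambda_j^i\Big(1-(1-1/r)^{|i\triangle j|}\Big)\ge\frac{\sqrt r}2\sum_{j:\,|i\triangle j|>r}\lambda_j^i\,.
\]
Also $|\ip{w_i}{Q_jy_i}|\le2^{m+1}$ for all $i,j$. For large $r$, \eqref{eq:Theta} therefore yields
\begin{equation}\label{eq:corr}
\ip{w_i}{u_i}\ge\Theta-1\qquad\text{for all }i\,.
\end{equation}

\emph{Step 4: correlation forces large increments.} Let $\mathsf K$ be the transition operator of the simple random walk $(\iota_n)$ on $\mathcal I$. It is a self-adjoint contraction for the scalar product $(\cdot,\cdot)$ given by the uniform probability on $\mathcal I$. During each of the first $r$ steps, $|\iota_0\triangle\iota_n|$ increases by one with conditional probability at least $2/3$, and otherwise decreases by one. For $k\ge1$,
\[
1-\Big(\frac{2\kappa_k}3+\frac1{3\kappa_k}\Big)=\frac{(1-\kappa_k)(2\kappa_k-1)}{3\kappa_k}\ge\frac{a_k}8\,.
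\]
Hence, for $0\le n\le r$,
\[
0\le(w,\mathsf K^nw)=\sum_{k=1}^ma_k\,\E\,\kappa_k^{|\iota_0\triangle\iota_n|}\le\sum_{k=1}^ma_k(1-a_k/8)^n\,.
\]
Let $g=\sum_{n<r/2}\mathsf K^nw$, so that $w=\mathsf K^{r/2}w+(I-\mathsf K)g$. The last estimate gives
\[
(g,(I-\mathsf K)g)\le\sum_{n<r/2}(w,\mathsf K^nw)\le8m\,,\qquad\|\mathsf K^{r/2}w\|^2\le(1-a_m/8)^r\,.
\]
Let $\Lambda$ be the largest value of $|U_i-U_{i'}|$ over adjacent vertices. Then $(u,(I-\mathsf K)u)\le\Lambda^2/2$. By \eqref{eq:corr} and the Cauchy--Schwarz inequality, for large $r$,
\[
\Theta-1\le(w,u)\le B(1-a_m/8)^{r/2}+2\sqrt m\,\Lambda\le1+2\sqrt m\,\Lambda\,.
\]
Since $3/(8\pi)>1/11$, property (2) follows from \eqref{eq:Theta} when $m$ is large.
\end{proof}

The next lemma shows that any polytope of doubly stochastic matrices can be imposed by martingale constraints. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lem:polytope}
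Let $n\ge3$, and let $\Gamma_1,\dots,\Gamma_N$ be $n\times n$ doubly stochastic matrices. There are a finite set $\mathcal C\supset[n]$, a probability vector $\beta$ on $\mathcal C$ with $\beta_b=1/(2n)$ for $b\in[n]$, and points $(y_c)_{c\in\mathcal C}$ and distinct points $x_1,\dots,x_n$ in a Euclidean space, with the following property. Call a family of probability vectors $q_1,\dots,q_n$ on $\mathcal C$ a martingale kernel if
\[
\frac1n\sum_aq_a=\beta\qquad\text{and}\qquad\sum_cq_a(c)\,y_c=x_a\quad\text{for all }a\,.
\]
Then the matrices $(2q_a(b))_{a,b\in[n]}$ coming from martingale kernels are exactly the elements of $\conv\{\Gamma_1,\dots,\Gamma_N\}$.
\end{lemma}

\begin{proof}
Let $\mathcal C=[n]\sqcup([n]\times[N])$, and read $a$ modulo $n$. We call $\{a\}\times[N]$ the block $a$. For $\lambda\in\R^N$ with $\sum_j\lambda_j=1$, define $p_a(\lambda)\in\R^{\mathcal C}$ to have the entries
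\[
\frac12\sum_j\lambda_j\Gamma_j(a,b)\ \text{ at }b\in[n]\,,\qquad\frac{\lambda_j}{2N}\ \text{ at }(a,j)\,,\qquad\frac{1-\lambda_j}{2N}\ \text{ at }(a-1,j)\,,
\]
and zero elsewhere. Its entries sum to one, and they are all nonnegative exactly when $\lambda\ge0$. The average $\beta=\frac1n\sum_ap_a(\lambda)$ does not depend on $\lambda$.

For $\sum_j\gamma_j=0$, let $p_a'(\gamma)=p_a(\lambda+\gamma)-p_a(\lambda)$. This is linear in $\gamma$ and independent of $\lambda$, and $\sum_ap'_a(\gamma)=0$. Let $\mathcal K$ be the span of all the vectors $p_a'(\gamma)$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Fix $\lambda^0$. Let $y_c$ be the image under $\Pi$ of the basis vector with index $c$, and let $x_a=\Pi p_a(\lambda^0)$. Every element of $\mathcal K$ has zero sum on each block. Since $n\ge3$, the vectors $p_a(\lambda^0)$ have different block sums, so the $x_a$ are distinct. For $\lambda\ge0$, the family $(p_a(\lambda))_a$ is a martingale kernel.

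Conversely, let $(q_a)$ be a martingale kernel and fix $a$. Then $q_a-p_a(\lambda^0)$ lies in $\mathcal K$, so it equals $\sum_{a'}p'_{a'}(\gamma^{a'})$ for some $\gamma^{a'}$. On a block $a'\notin\{a-1,a\}$, the nonnegative vector $q_a$ has sum zero, so it vanishes there. This means that $\gamma^{a'}=\gamma^{a'+1}$. Hence all the $\gamma^{a'}$ with $a'\ne a$ have a common value $\gamma$, and $q_a=p_a(\lambda^a)$ with $\lambda^a=\lambda^0+\gamma^a-\gamma$. Finally, the condition $\frac1n\sum_aq_a=\beta$ on the block $a$ gives $\lambda^a=\lambda^{a+1}$. So $q_a=p_a(\lambda)$ for a single $\lambda\ge0$.
\end{proof}

\begin{theorem}\label{th:lowerb}
For all $M\ge1$ and $0<\varepsilon\le\delta$, there is a dimension in which every $M$-accurate backward repair satisfies $\omega_\Rep(\varepsilon,\delta)\ge c\,\varepsilon\,\ell(\delta/\varepsilon)$.
\end{theorem}

\begin{proof}
We show that, for every $m$ above a universal threshold, there is a dimension in which every such repair satisfies
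\begin{equation}\label{eq:lowergoal}
\omega\coloneqq\omega_\Rep(3\sqrt m,2^{m+2})\ge\tfrac1{12}\sqrt m\log m\,.
\end{equation}
After rescaling, this gives $\omega_\Rep(\varepsilon,2^{m+2}\varepsilon)\ge\frac1{36}\varepsilon\log m$. The theorem follows by taking the largest $m$ with $2^{m+2}\le\delta/\varepsilon$. When $\delta/\varepsilon$ is too small for this, the bound $\omega_\Rep\ge\varepsilon$ suffices.

Put $B_0=2^{m+2}M$, and apply Lemma \ref{lem:graph} with $B=B_0+2$.

\emph{Step 1: from contractions to doubly stochastic matrices.} We discretize the Mehler kernels of the $P_j$. Let $G,G'$ be independent standard Gaussian vectors in $E$. Then $G_j=P_j^*G+(I-P_j^*P_j)^{1/2}G'$ is also standard Gaussian. Fix $\eta\in(0,1)$ such that $2\eta|X_i|\le1$ and $2\eta|Z_i|\le1$ for all $i$. Partition $E$ into $n\ge3$ cells $\Omega_a$ of equal Gaussian measure, so that $G$ is within $\eta$ in $L^2$ of its conditional expectation given its cell. Products of fine quantile intervals have this property.

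Equip $\R^n$ with the norm $|u|^2=\frac1n\sum_au_a^2$, and define
\[
(\mathsf Jx)_a=\E[\ip xG\mid G\in\Omega_a]\,,\qquad\Gamma_j(a,b)=\mathbb P(G_j\in\Omega_b\mid G\in\Omega_a)\,.
\]
The matrices $\Gamma_j$ are doubly stochastic. We have $\|\mathsf J\|\le1$ and $\|\mathsf J^*\mathsf J-I\|\le\eta^2$. Since $(\mathsf JP_jx)_a=\E[\ip x{G_j}\mid G\in\Omega_a]$, Jensen's inequality gives
\begin{equation}\label{eq:mehler}
\|\Gamma_j\mathsf J-\mathsf JP_j\|\le\eta\,,\qquad\text{and hence}\qquad\|\mathsf J^*\Gamma_j\mathsf J-P_j\|\le2\eta\,.
\end{equation}

\emph{Step 2: the measures.} Apply Lemma \ref{lem:polytope} to $(\Gamma_j)_{j\in\mathcal I}$. Let $s_i(b)=2(\mathsf JZ_i)_b$ for $b\in[n]$, and let $s_i=0$ on the rest of $\mathcal C$. We add one coordinate to the space of that lemma, and for $L>0$ we set
\[
\mu_i^L=\frac1n\sum_a\delta_{(Lx_a,\,(\mathsf JX_i)_a)}\,,\qquad\nu_i^L=\sum_c\beta_c\,\delta_{(Ly_c,\,s_i(c))}\,,\qquad z_i^L=(\mu_i^L,\nu_i^L)\,.
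\]
The dimension does not depend on $L$. A martingale kernel associated with $\Gamma_i$ shows that the uniform measure on the points $(Lx_a,(\Gamma_i\mathsf JZ_i)_a)$ is dominated by $\nu_i^L$. Thus
\[
\Delta(z_i^L)\le|\mathsf JX_i-\Gamma_i\mathsf JZ_i|\le2^{m+1}+1\le2^{m+2}\,.
\]
For adjacent $i,i'$, we have $\bW(z_i^L,z_{i'}^L)^2\le|X_i-X_{i'}|^2+2|Z_i-Z_{i'}|^2\le9m$.

\emph{Step 3: reading off a selection.} Let $\rho_i^L$ be the first component of $\Rep z_i^L$. Glue an optimal coupling of $\mu_i^L$ and $\rho_i^L$ to a martingale coupling of $\rho_i^L$ and $\nu_i^L$. This gives a uniform label $\mathsf a\in[n]$, a vector $(\Xi,\zeta)$ with law $\rho_i^L$ and last coordinate $\zeta$, and a label $\mathsf c$ with law $\beta$, such that
\[
\E|\Xi-Lx_{\mathsf a}|^2+\E|\zeta-(\mathsf JX_i)_{\mathsf a}|^2\le B_0^2\,,\qquad\E\big[(Ly_{\mathsf c},s_i(\mathsf c))\mid\mathsf a,\Xi,\zeta\big]=(\Xi,\zeta)\,.
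\]
Let $q_a$ be the law of $\mathsf c$ given $\mathsf a=a$, and let
\[
u_i^L(a)=\E[\zeta\mid\mathsf a=a]=\sum_cq_a(c)s_i(c)\,.
\]
Then $|u_i^L-\mathsf JX_i|\le B_0$, and $\sum_cq_a(c)y_c\to x_a$ as $L\to\infty$. Along a sequence $L\to\infty$ common to all $i$, the families $(q_a)$ converge to martingale kernels. By Lemma \ref{lem:polytope},
\[
u_i^L\to u_i=\sum_j\lambda_j^i\,\Gamma_j\mathsf JZ_i
\]
for some probability vectors $\lambda^i$.

Let $i,i'$ be adjacent, so that $W_2(\rho_i^L,\rho_{i'}^L)\le\omega$. Note that $\omega$ is finite, by accuracy. Glue the variables $(\mathsf a,\Xi,\zeta)$ for $i$ and $(\mathsf a',\Xi',\zeta')$ for $i'$ along an optimal coupling of $\rho_i^L$ and $\rho_{i'}^L$. Then $L^2\,\E|x_{\mathsf a}-x_{\mathsf a'}|^2\le(2B_0+\omega)^2$, so $\mathbb P(\mathsf a\ne\mathsf a')\to0$. Since $\zeta'$ is bounded in $L^2$, we get $u_{i'}^L(a)=\E[\zeta'\mid\mathsf a=a]+o(1)$. Jensen's inequality now gives $|u_i-u_{i'}|\le\omega$.

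Finally, let $U_i=\sum_j\lambda_j^iP_jZ_i$. By \eqref{eq:mehler} and the choice of $\eta$, we have $|U_i-\mathsf J^*u_i|\le1$ and $|\mathsf J^*u_i-X_i|\le B_0+1$. Hence $|U_i-X_i|\le B$, and $|U_i-U_{i'}|\le\omega+2$ for adjacent vertices. Lemma \ref{lem:graph}(2) gives $\omega+2\ge\frac1{11}\sqrt m\log m$, which implies \eqref{eq:lowergoal} for large $m$.
\end{proof}

\subsection{Forward repairs}
For forward repairs the obstruction is simpler and stronger. A stable repair would produce slowly varying functions on the discrete cube with a fixed share of their mass in small Hamming balls. This is impossible, for the same reason that large cubes fail property A \cite{Nowak}.

\begin{theorem}\label{th:lowerf}
For all $M\ge1$ and $0<\varepsilon\le\delta$, there is a dimension in which every $M$-accurate forward repair satisfies $\omega_\Rep(\varepsilon,\delta)\ge\delta/2$.
\end{theorem}

\begin{proof}
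We may assume $\delta=1$, and we write $\omega=\omega_\Rep(\varepsilon,1)$. Let $\mathcal Q$ be the set of subsets of $[N]$, two of them being adjacent when they differ by one element. Below, $o(1)$ denotes quantities that depend only on $N,M,\varepsilon$ and tend to zero as $N\to\infty$.

For $j\in\mathcal Q$, let $v_j\in\{\pm\varepsilon/2\}^N$ be the corresponding sign vector. Then $|v_j|=\varepsilon\sqrt N/2$ and $|v_j-v_{j'}|^2=\varepsilon^2|j\triangle j'|$. Let $(e_j)$ be the canonical basis of $\R^{\mathcal Q}$. Take $\mathsf j,\mathsf b$ uniform in $\mathcal Q$, and a uniform sign $\mathsf s$ independent of $\mathsf b$. On $\R^N\times\R^{\mathcal Q}\times\R^{\mathcal Q}$, define
\[
\mu=\law(v_{\mathsf j},e_{\mathsf j},0)\,,\qquad\nu_i=\law(v_{\mathsf b\triangle i},0,\mathsf sNe_{\mathsf b})\qquad(i\in\mathcal Q)\,.
\]
Since $\law(v_{\mathsf j},0,0)\preceq\nu_i$, we have $\Delta(\mu,\nu_i)\le1$. Also $W_2(\nu_i,\nu_{i'})\le\varepsilon$ for adjacent $i,i'$.

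Let $\rho_i$ be the second component of $\Rep(\mu,\nu_i)$. By gluing, we can couple $\mathsf j$ and $(\mathsf b,\mathsf s)$ with a vector $(A,\Xi,\tau)$ of law $\rho_i$, so that
\[
\E[(A,\Xi,\tau)\mid\mathsf j]=(v_{\mathsf j},e_{\mathsf j},0)\,,\qquad\E\big(|A-v_{\mathsf b\triangle i}|^2+|\Xi|^2+|\tau-\mathsf sNe_{\mathsf b}|^2\big)\le M^2\,.
\]
All the $v_j$ have the same norm, so
\[
\varepsilon^2\,\E|\mathsf j\triangle\mathsf b\triangle i|=2\E\ip{v_{\mathsf j}}{v_{\mathsf j}-v_{\mathsf b\triangle i}}=2\E\ip{v_{\mathsf j}}{A-v_{\mathsf b\triangle i}}\le\varepsilon M\sqrt N\,.
\]
With $r=N^{3/4}$, it follows that $\mathbb P(|\mathsf j\triangle\mathsf b\triangle i|>r)=o(1)$.

Let a hat denote the projection onto the ball of radius $N$ in $\R^{\mathcal Q}$, and put $\Psi_{jb}=\hat\Xi_j\,|\hat\tau_b|/N$. For the Euclidean norm on matrices, $\Psi$ is a $\sqrt2$-Lipschitz function of $(\Xi,\tau)$, and $|\Psi|\le|\Xi|$. We have $\E\,\Xi_{\mathsf j}=1$, as well as $|\Xi-\hat\Xi|\le|\Xi|^2/N$ and $\big|N-|\hat\tau_{\mathsf b}|\big|\le|\tau-\mathsf sNe_{\mathsf b}|$. Hence $\E\,\Psi_{\mathsf j\mathsf b}\ge1-2M^2/N$. By the Cauchy--Schwarz inequality,
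\[
\E\big[\Psi_{\mathsf j\mathsf b}\,\mathbf 1_{|\mathsf j\triangle\mathsf b\triangle i|\le r}\big]\ge1-o(1)\,.
\]
So the functions $f_{jb}(i)\coloneqq\|\Psi_{jb}\|_{L^2(\rho_i)}$ satisfy, for all $i$ and all $i'$ adjacent to $i$,
\begin{equation}\label{eq:f}
\begin{gathered}
\sum_{j,b}f_{jb}(i)^2\le M^2\,,\qquad\sum_{j,b}|f_{jb}(i)-f_{jb}(i')|^2\le2\omega^2\,,\\
\sum_{j,b:\ |j\triangle b\triangle i|\le r}f_{jb}(i)^2\ge1-o(1)\,.
\end{gathered}
\end{equation}

Now let $f:\mathcal Q\to\R$, and let $\mathcal B$ be a Hamming ball of radius $r$. We use the $L^2$ norm of the uniform probability on $\mathcal Q$, and write $\mathcal E(f)$ for the mean of $|f(i)-f(i')|^2$ over adjacent pairs. For $i\in\mathcal B$, let $\bar f(i)$ be the mean of $f$ over the neighbors of $i$ that are farther from the center. There are at least $N-r$ of them, and each point occurs in at most $r+1$ of these means. By Jensen's inequality,
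\[
\|f\mathbf 1_{\mathcal B}\|\le\|(f-\bar f)\mathbf 1_{\mathcal B}\|+\|\bar f\mathbf 1_{\mathcal B}\|\le\Big(\frac N{N-r}\Big)^{1/2}\mathcal E(f)^{1/2}+\Big(\frac{r+1}{N-r}\Big)^{1/2}\|f\|\,.
\]
Apply this to $f_{jb}$ and the ball centered at $j\triangle b$, and take the Euclidean norm over $(j,b)$. By \eqref{eq:f},
\[
1-o(1)\le(1+o(1))\sqrt2\,\omega+o(1)\,.
\]
Hence $\omega\ge1/2$ when $N$ is large.
\end{proof}

\end{document}
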